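# Sorted or Dense: Diversity and Nearly Efficient Learning in Finite Networks of Bandit Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many forward-looking Bayesian players face a multi-armed bandit with bounded mean payoffs. Each sees her own payoffs and the choices of identified neighbors in an undirected network. We give two conditions under which diverse preferences make long-run choices nearly efficient, for every prior and in every equilibrium. The first is sorting. Suppose that, for each arm, a player is joined to someone who always prefers that arm by a path along which tastes change in small, ordered steps. Then her mean squared regret is at most of the order of one step. For two arms and $N$ players on a line, with evenly spaced additive tastes that span the possible quality differences, the expected regret of the whole society is bounded independently of $N$. At a fixed discount factor, no network improves this guarantee by more than a constant factor. The second condition is density. With additive i.i.d. tastes whose density is bounded above and below on a wide enough cube, a sequence of networks guarantees vanishing average regret if and only if the degrees of all but a vanishing share of players diverge.

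**Keywords:** Multi-armed bandit; Social learning; Heterogeneous players; Networks; Homophily

**JEL Codes:** C73, D82, D83, D85

## 1 Introduction

A person who stops using an option stops learning about it, and so may abandon the best one for good (Rothschild [1974]). Watching others need not help. Players with identical preferences come to make the same choice, and they can all be wrong together (Aoyagi [1998], Camargo [2014]).

Cunha and Monte [2023] showed that diverse preferences remove this failure. They consider two arms, finitely many states, and a continuum of players who sample one another at random. Aggregate behavior is then a deterministic function of the state, which each player eventually measures without error. Their motivation is diversity in institutions. But an institution is finite, and each of its members watches a few others. Aggregate behavior is random, a player affects the people she learns from, and a neighbor's choice may reveal little beyond that neighbor's taste.

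We ask how a finite society must be connected for its diversity to produce learning. We allow any number of arms, any prior over bounded mean payoffs, and any discount factors. We measure learning by regret, the amount by which a player's long-run payoff falls short of her payoff under full information. All our bounds hold in every Nash equilibrium.

Our first result is that two neighbors can be enough. Suppose that players see who made each choice they observe. A *ladder* is a path along which tastes shift toward one arm in ordered steps of size at most $h$, and which ends at someone who prefers that arm in every state. A player with a ladder for each arm has mean squared regret $O(h)$ (Theorem 1). The length of the ladders and the rest of the network do not matter. Preferences need not be additive, and players need not agree on which states are good. With two arms and evenly spaced additive tastes on a line, all $N$ players together lose at most $3/2$ per period in expectation, where qualities lie in $[0,1]$ (Corollary 1). For the same population with discount factor $\delta$ and $N\ge17$, no network can guarantee less than $(1-\delta)/64$ (Proposition 1).

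The intuition comes from two neighbors with similar tastes who settle on different arms. Each knows what her own arm pays, and each declines to copy the other. We show that their payoffs must then be close in mean square, and not only in expectation. Hence the place on a ladder where choices change is close to the place where a fully informed player would be indifferent. Players far from that place choose well, although they may know little about the arms they reject.

Our second result concerns networks formed without regard to taste. Tastes are additive and i.i.d., with a density bounded above and below on a wide enough cube. In any undirected network with average degree $\bar d$, the degree-weighted mean squared regret is $O(\bar d^{-1/16})$, even if observation is anonymous (Theorem 2). The complete network gives a finite-population counterpart of Cunha and Monte's efficiency result. When neighbors are identified, we obtain a characterization: networks guarantee vanishing average regret exactly when almost all degrees diverge (Corollary 2). The main difficulty is that a player's neighbors react to her, so the choices she sees depend on her own taste. We bound this dependence uniformly over all behavior, and then build a ladder out of hypothetical players.

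Thus the number of links that a diverse society needs depends on where they are placed. If links ignore tastes, no bound on degrees is compatible with guaranteed learning. If links follow tastes, a line can be as good as the complete network, up to a constant.

### 1.1 Related Literature

The closest paper is Cunha and Monte [2023]. They obtain exact learning of the state in a continuum. We obtain approximately efficient choices in finite networks, where exact efficiency is in general impossible. Their proof is an induction over ordered states, which we do not use.

For players with common preferences, Aoyagi [1998], Rosenberg et al. [2009] and Brânzei and Peres [2019] prove long-run agreement. Our Lemmas 1 and 2 are versions of results in the first two papers. The idea that a player does at least as well as by imitating a neighbor appears in Bala and Goyal [1998] and Gale and Kariv [2003]. Our Lemma 4 weights this comparison by the player's own payoff. That step is related to the separability of additive securities in Ostrovsky [2012]. Mossel et al. [2015] show that strategic players with common preferences, a binary state and exogenous non-atomic signals learn in large connected undirected networks of bounded degree. With experimentation and unsorted private tastes, we find that bounded degrees prevent learning.

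Ellison and Fudenberg [1993] introduced learning from neighbors on a line ordered by taste. Their players see neighbors' payoffs and follow rules of thumb. Bala and Goyal [2001] study two types of myopic players who also see outcomes. Goeree et al. [2006] and Lobel and Sadler [2016] study diverse players who act once and have exogenous signals. Lobel and Sadler find that homophily can help in sparse networks and that diversity helps in dense ones, a pattern that our results share. Aybas and Jackson [2026] study two groups in a continuum of overlapping generations with endogenous information, and find that homophily hurts in sparse networks. Ladders show that sparse homophily can be nearly efficient when it connects the whole range of tastes. We know of no earlier efficiency bound for finite networks of forward-looking players with diverse tastes and private payoffs.

Theorem 2 uses two known tools: the inversion of choice shares (Hotz and Miller [1993], Berry [1994], Galichon and Salanié [2022]) and the contraction inequality of Maurer [2016].

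## 2 Model

Players $1,\dots,N$ are the vertices of an undirected network. Player $i$ has a set $N_i$ of neighbors and degree $d_i=|N_i|$. The set of arms is $A=\{1,\dots,K\}$, with $K\ge2$.

Nature draws a state from a common prior, once and for all. The state determines, for each player $i$, a vector $x^i\in[0,b]^K$ of mean payoffs. The joint law of these vectors is arbitrary. In particular, it may be that $x^i_k=r^i_k(\theta_k)$, as in Cunha and Monte [2023]. We call the model *additive* if
$$x^i=\theta+\varepsilon^i,\qquad \theta\in[0,1]^K,\quad \varepsilon^i\in[0,2]^K,\quad b=3 .$$
Here $\theta$ is a vector of common qualities with an arbitrary law, and $\varepsilon^i$ is player $i$'s taste.

In each period $t\ge1$, player $i$ chooses an arm $a^i_t$ and sees her payoff $y^i_t$. We assume the following throughout, under every strategy profile.

**(A1)** Given the state and everything that has happened up to and including the period-$t$ choices, $y^i_t$ has mean $x^i_{a^i_t}$ and variance bounded by a constant.

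**(A2)** At the end of each period, each player with $d_i\geq1$ sees the current choice of one neighbor, drawn uniformly and independently of everything so far.

Observation is *named* if she also sees who was drawn, and *anonymous* otherwise. Players may receive any further signals, before or during play. Seeing all neighbors in every period is therefore a case of named observation.

Let $\mathcal F^i_t$ be player $i$'s information when she chooses in period $t$, including her private randomization. Let $\mathcal F^i_\infty$ be the completed $\sigma$-algebra generated by all the $\mathcal F^i_t$. Write $\mu^i_t=\mathbb E[x^i\mid\mathcal F^i_t]$ for $t\le\infty$. Player $i$ has discount factor $\delta_i\in[0,1)$.

**Definition 1** (Equilibrium). *A strategy profile is an equilibrium if each player $i$ maximizes $\mathbb E\sum_t\delta_i^{t-1}y^i_t$ given the others' strategies. A player with $\delta_i=0$ is required to choose an arm that maximizes $\mu^i_t$ in every period.*

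Let $a^i$ be the lowest-numbered arm that $i$ uses infinitely often. Her *long-run payoff* and her *regret* are
$$U^i=x^i_{a^i},\qquad R^i=\max_kx^i_k-U^i .$$
We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$, and $e_k$ for the $k$th unit vector.

## 3 Results

We fix an equilibrium and proceed through eight lemmas. The first five lead to the theorem on sorted networks, and the last three to the theorem on dense ones. Proofs that are not in the text are in the Appendix.

We begin with two standard facts. A player learns the value of any arm that she keeps using. She also becomes unwilling to pay for information, because her beliefs converge.

**Lemma 1** (An arm used forever is learned). *On the event that $i$ uses arm $k$ infinitely often, the average of her payoffs from $k$ converges almost surely to $x^i_k$.*

**Lemma 2** (Experimentation dies out). *Almost surely, for every player and period (we omit the player's index),*
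$$(1-\delta)\big(\max_k\mu_{t,k}-\mu_{t,a_t}\big)\le\delta\Big(\mathbb E\big[\max_k\mu_{\infty,k}\mid\mathcal F_t\big]-\max_k\mu_{t,k}\Big).\tag{1}$$
*Every arm that she uses infinitely often maximizes $\mu_\infty$.*

All arms that a player uses infinitely often therefore have the same mean, and $R^i$ is her loss in every period from some date on. The next lemma follows by conditioning on $\mathcal F^i_\infty$.

**Lemma 3** (No profitable revision). *$U^i$ is $\mathcal F^i_\infty$-measurable. If a bounded weight $\gamma\ge0$ and an arm $\beta$ are $\mathcal F^i_\infty$-measurable, then $\mathbb E[\gamma\,(U^i-x^i_\beta)]\ge0$.*

Under named observation, a player eventually knows $a^j$ for each neighbor $j$. Indeed, by the conditional Borel–Cantelli lemma, any arm that $j$ uses infinitely often is seen infinitely often. So we may take $\beta=a^j$. The key step is to put more weight on the histories in which the player herself earns little.

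**Lemma 4** (Similar neighbors earn similar payoffs). *Assume named observation. Let $i$ and $j$ be neighbors with $|x^i_k-x^j_k|\le h$ for all $k$, almost surely. For every event $B$ determined by $(a^i,a^j)$,*
$$\mathbb E[(U^i-U^j)^2;B]\le 2bh\,\mathbb P(B).$$

*Proof.* Apply Lemma 3 with $\gamma=(b-U^i)\mathbf 1_B$ and $\beta=a^j$. Since $x^i_{a^j}\ge U^j-h$,
$$\mathbb E[(b-U^i)(U^i-U^j);B]\ge-bh\,\mathbb P(B).$$
The same holds with $i$ and $j$ exchanged. The two integrands add up to $-(U^i-U^j)^2$. ∎

The lemma charges a cost for each change of arm along a path. To limit the number of changes, we show that neighbors never disagree in the direction opposite to their tastes.

**Lemma 5** (No reversals). *Assume named observation. If $i$ and $j$ are neighbors and $x^j_k-x^i_k>x^j_{k'}-x^i_{k'}$ almost surely, then $\mathbb P(a^i=k,\ a^j=k')=0$.*

*Proof.* Call this event $B$. Lemma 3 gives $\mathbb E[x^i_k-x^i_{k'};B]\ge0$ and $\mathbb E[x^j_{k'}-x^j_k;B]\ge0$. The sum of the integrands is strictly negative, so $B$ is null. ∎

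A player is *loyal* to arm $\ell$ if $\ell$ is almost surely her unique best arm. The assumptions of Cunha and Monte [2023] also imply that each arm has loyal players. For a path $i_0,\dots,i_n$ in the network, write $\Delta^s=x^{i_s}-x^{i_{s-1}}$.

**Definition 2** (Flight). *A path is a flight if there is a fixed ranking of the arms, with ties allowed, such that almost surely at every step $s$:*

1. *$\Delta^s_k>\Delta^s_{k'}$ whenever $k$ is ranked above $k'$;*
2. *$\Delta^s_k=\Delta^s_{k'}=0$ whenever two distinct arms $k$ and $k'$ are tied.*

**Definition 3** (Ladder). *An $\ell$-ladder with step $h$ and $L$ flights is a path that consists of at most $L$ consecutive flights, ends at a player loyal to $\ell$, and satisfies $|\Delta^s_k|\le h$ and $\Delta^s_\ell\ge\Delta^s_k$ for all $s$ and $k$, almost surely.*

With two arms, it suffices that each player on the path likes $\ell$, relative to the other arm, slightly more than her predecessor does, and that the last one is loyal. Tastes may be private, provided that their order is fixed.

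**Theorem 1** (Learning in Sorted Networks). *Assume named observation. Suppose that, for every arm $\ell$, an $\ell$-ladder with step $h$ and $L$ flights starts at player $i$. Then in every equilibrium*
$$\mathbb E[(R^i)^2]\le 6L^2K^3\,bh .$$

For example, take additive tastes on the grid $\{0,h,\dots,2\}^K$ and link adjacent points. Every player has ladders with $K$ flights: raise coordinate $\ell$ to $2$, then lower the others to $0$ one at a time. As another example, take the tastes $te_k$, for $t\in\{0,h,\dots,2\}$ and $k\in A$, linked as $K$ paths that meet at the origin. Two flights suffice, so for fixed $K$ this tree gives every player mean squared regret $O(1/N)$.

For two arms we can bound the loss of the whole society. The *evenly spaced population* is the additive model with $K=2$, $h=2/(N-1)$ and
$$\varepsilon^i=\big(2-(i-1)h,\ (i-1)h\big).$$
The *line* links $i$ to $i+1$ for each $i<N$.

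**Corollary 1** (Bounded Total Regret). *Consider the evenly spaced population with named observation, in any network that contains the line. For every $N\geq2$, every prior and every equilibrium, $\sum_i\mathbb E[R^i]\le3/2$.*

More links cannot improve the order of either bound. The reason is that nobody may be close enough to indifference to try an arm that is only rarely good.

**Proposition 1** (No network does better). *Consider the evenly spaced population with $N\ge17$ and a common discount factor $\delta$. Let payoffs be noiseless, and let players see only their own payoffs and others' choices. There is a prior on two states such that, in every network and every equilibrium,*
$$\sum_i\mathbb E[R^i]\ge\frac{1-\delta}{64}\qquad\text{and}\qquad\max_i\mathbb E[(R^i)^2]\ge\frac{(1-\delta)h}{8}.$$

The line still produces learning, with a weaker bound, when neighbors do not know how their tastes are ordered.

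**Proposition 2** (Imperfect sorting). *In the setting of Corollary 1, replace the mean payoffs by any random $x^i\in[0,3]^2$ with $|x^i_k-\theta_k-\varepsilon^i_k|\le\lambda h$, where $1\le\lambda<1/(2h)$. Then $\mathbb E[(R^i)^2]\le800\,\lambda^{3/2}h^{1/2}$ for every player, in every equilibrium.*

We now turn to networks that bear no relation to tastes. For the rest of this section we assume:

**(A3)** The model is additive, and each player knows her own taste. Tastes are i.i.d. and independent of $\theta$. Their density $f$ satisfies $1/\kappa\le f\le\kappa$ on $[0,2]^K$.

The letter $C$ denotes constants that depend only on $K$ and $\kappa$. Under (A3), ties between arms have probability zero, so every player settles on one arm. Let
$$m^i=\frac1{d_i}\sum_{j\in N_i}e_{a^j}$$
be the long-run shares of the arms among $i$'s neighbors. It lies in the probability simplex $\mathcal S$ on $A$. By the law of large numbers, player $i$ learns $m^i$ even under anonymous observation.

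Copying one neighbor may now be useless. A player can instead ask which qualities would explain the shares she sees, and act as if those were the true ones. Let $T(w,z)$ be the lowest-numbered arm that maximizes $w_k+z_k$. Let $\tilde\varepsilon$ have density $f$ and be independent of everything else. The following fact is well known.

**Lemma 6** (Shares can be inverted). *There is a Borel map $\varphi:\mathcal S\to[-2,0]^K$ such that $\mathbb P(T(\varphi(m),\tilde\varepsilon)=k)=m_k$ for all $m$ and $k$.*

Let $\bar d=\frac1N\sum_id_i$. In the next two lemmas, suppose that $\bar d\ge1$ and set $\eta=\bar d^{-1/4}$. Draw an ordered pair of neighbors $(i,j)$ uniformly, and draw $\xi$ uniformly from $\mathcal S$, independently of each other and of the game. Define
$$u=\varphi\big((1-\eta)m^i+\eta\xi\big),\qquad v=\varphi\big((1-\eta)m^j+\eta\xi\big).$$
Write $\varepsilon,x,a,U$ for $\varepsilon^j,x^j,a^j,U^j$. Thus $v$ summarizes the group that $j$ watches, and $u$ summarizes a group to which she belongs. Because the network is undirected,
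$$(\theta,u)\ \text{ and }\ (\theta,v)\ \text{ have the same law.}\tag{2}$$

Player $j$'s taste can affect both $u$ and $v$, since others react to her. But each player has only one long-run choice, and it cannot track the tastes of many neighbors at once.

**Lemma 7** (Shares are nearly independent of one's own taste). *For $w\in\{u,v\}$ and every Borel function $g$ with $|g|\le1$,*
$$\big|\mathbb E\,g(\theta,w,\varepsilon)-\mathbb E\,g(\theta,w,\tilde\varepsilon)\big|\le C\eta .$$

Let $V=x_{T(v,\varepsilon)}$ be what $j$ would earn by acting on the shares she sees. This rule nearly reproduces her neighbors' shares, and it matches tastes to arms as well as those shares allow. It therefore earns at least about as much as her neighbors do on average. Averaged over the network, there is little room left to improve on it.

**Lemma 8** (Acting on shares is almost as good). *We have*
$$\mathbb E[(U-V)^2]+2\,\mathbb E[(b-U)(U-V)]\le C\sqrt\eta,$$
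*and both terms are nonnegative.*

Now imagine players of all tastes who see the same $v$ and follow this rule. Each knows what the others choose, and Lemmas 7 and 8 imply that they nearly satisfy Lemma 3. We can arrange them into ladders and repeat the argument for Theorem 1.

**Theorem 2** (Learning in Dense Networks). *Assume (A3), with named or anonymous observation. In every undirected network with at least one link, and in every equilibrium,*
$$\frac{\sum_id_i\,\mathbb E[(R^i)^2]}{\sum_id_i}\le C\,\bar d^{-1/16}.$$

Fix $K$ and $f$. Say that a sequence of networks *guarantees learning* if $\frac1N\sum_i\mathbb E[R^i]\to0$ for every choice of priors, payoff noise, further signals, discount factors and equilibria, under (A1)–(A3) and named observation.

**Corollary 2** (Characterization). *A sequence of undirected networks guarantees learning if and only if, for every $d$, the fraction of players with degree at most $d$ tends to zero.*

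The converse does not depend on equilibrium selection or impatience. If the degree condition fails, learning fails in one fixed Bernoulli environment, for every fixed discount factor and in every equilibrium.

These results concern choices, and players need not learn the whole state. We do not claim that ladders are necessary for learning in sparse networks, or that the exponent $1/16$ is sharp.

## Appendix A Proofs

### A.1 Proof of Lemmas 1 and 2

*Proof.* We omit the player's index. Let $n_t$ count the uses of arm $k$ up to period $t$. By (A1), the sum of $(y_s-x_k)/n_s$ over the periods $s\le t$ with $a_s=k$ is a martingale bounded in $L^2$. It converges, and Kronecker's lemma gives Lemma 1.

For Lemma 2, write $M_t=\max_k\mu_{t,k}$. If $\delta=0$, then (1) holds by definition. Let $\delta>0$. On any event in $\mathcal F_t$, the player can switch forever to an arm that maximizes $\mu_t$. Play does not affect $x$, so this yields the normalized continuation payoff $M_t$. Her equilibrium continuation payoff is therefore at least $M_t$, almost surely. By Jensen's inequality, $\mathbb E[M_s\mid\mathcal F_t]\le\mathbb E[M_\infty\mid\mathcal F_t]$ for $s>t$, so that payoff is at most
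$$(1-\delta)\mu_{t,a_t}+\delta\,\mathbb E[M_\infty\mid\mathcal F_t].$$
This proves (1). By martingale convergence, $\mu_t\to\mu_\infty$ and $\mathbb E[M_\infty\mid\mathcal F_t]\to M_\infty$. The right side of (1) tends to zero, which gives the last claim. ∎

We record two consequences. Inequality (1) remains true with $\max_kx_k$ in place of $M_\infty$. Also, a player who knows her unique best arm uses it in every period, since the right side of (1) is then zero.

### A.2 Proof of Theorem 1

*Proof.* We may assume $h\le b$. Fix $\ell$ and an $\ell$-ladder $i=i_0,\dots,i_n$. Write $k_s=a^{i_s}$, $U_s=U^{i_s}$ and $G_s=x^{i_s}_\ell-U_s$. The last player is loyal, so $G_n=0$. Moreover,
$$G_{s-1}-G_s=U_s-U_{s-1}-\Delta^s_\ell .$$

By Lemma 5, the rank of $k_s$ never falls within a flight. Let $B_s$ be the event that it rises at step $s$, in the ranking of the flight containing that step. At most $r=L(K-1)$ of these events occur.

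Outside $B_s$, either $k_s=k_{s-1}$, or the two arms are distinct and tied. In the first case, $G_{s-1}-G_s=\Delta^s_{k_s}-\Delta^s_\ell\le0$. In the second case the two players have identical means for both arms. The proof of Lemma 4 then applies to this event with $h=0$, and gives $U_s=U_{s-1}$ almost surely on it. Also $\Delta^s_\ell\ge\Delta^s_{k_s}=0$, so again $G_{s-1}\le G_s$. Hence
$$G_0\le\sum_s\mathbf 1_{B_s}\big(|U_s-U_{s-1}|+h\big).$$
The sum has at most $r$ nonzero terms. By the Cauchy–Schwarz inequality and Lemma 4,
$$\mathbb E[(G_0^+)^2]\le2r\sum_s(2bh+h^2)\,\mathbb P(B_s)\le6r^2bh .$$
Since $R^i$ is the largest of the $K$ variables $G_0^+$, one for each $\ell$, summing over $\ell$ proves the theorem. ∎

### A.3 Proof of Corollary 1 and Propositions 1 and 2

Write $D=\theta_1-\theta_2$ and $c_i=\varepsilon^i_2-\varepsilon^i_1=-2+2(i-1)h$. In the evenly spaced population, $x^i_1-x^i_2=D-c_i$.

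*Proof of Corollary 1.* Player $1$ is loyal to arm 1, and player $N$ to arm 2. By Lemma 5 there is a random $S<N$ such that exactly the players $i\le S$ have $a^i=1$. Put
$$Y=U^S-U^{S+1}=D-c_S-h .$$
Up to a null set, $\{S=s\}=\{a^s=1,\ a^{s+1}=2\}$. Summing Lemma 4 over $s$ gives $\mathbb E[Y^2]\le6h$.

For $r\ge0$, player $S+1+r$ has regret $(Y-(2r+1)h)^+$, and player $S-r$ has regret $(-Y-(2r+1)h)^+$. The midpoint rule underestimates the integral of a convex function, so
$$\sum_iR^i\le\sum_{r\ge0}\big(|Y|-(2r+1)h\big)^+\le\frac1{2h}\int_0^\infty(|Y|-y)^+dy=\frac{Y^2}{4h}.$$
Taking expectations gives $3/2$. ∎

*Proof of Proposition 1.* Here $h\le1/8$. Let $c$ be the smallest nonnegative number of the form $c_i+h$, so that $c<1/4$. Let $\theta_2=0$. Let $\theta_1=1$ with probability $p=(1-\delta)h/2$, and $\theta_1=c$ otherwise.

Players with $c_i<c$ are loyal to arm 1 and always use it. All others have $c_i\ge c+h$, and we claim that they always use arm 2. Suppose this is so before period $t$. Then nothing they have seen depends on the state, so they hold the prior. For such a player, arm 1 costs at least $h-p$ in the current period, and full information is worth at most $p$ per period. Since $(1-\delta)(h-p)>\delta p$, inequality (1) rules out arm 1 in period $t$.

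At least $\frac1{8h}-\frac12\ge\frac1{16h}$ players have $c<c_i\le c+1/4$. Each has regret at least $1/2$ with probability $p$. Both bounds follow. ∎

*Proof of Proposition 2.* Players $1$ and $N$ are still loyal, and the means of consecutive players differ by at most $3\lambda h$. Let $B_s=\{a^s\ne a^{s+1}\}$ and $Q_s=|D-c_s-h|$. On $B_s$ we have $Q_s\le|U^s-U^{s+1}|+2\lambda h$. By Lemma 4 and $2\lambda h<1$,
$$\mathbb E[Q_s^2;B_s]\le40\lambda h\,\mathbb P(B_s).$$
Markov's inequality then gives $\mathbb P(B_s)\le2\,\mathbb P(Q_s^2\le80\lambda h)$. For each value of $D$, at most $10\sqrt{\lambda/h}$ indices satisfy $Q_s^2\le80\lambda h$. Thus $\sum_s\mathbb P(B_s)\le20\sqrt{\lambda/h}$.

Put $Z_s=|U^s-U^{s+1}|+2\lambda h$. The same calculation gives $\mathbb E[Z_s^2;B_s]\le40\lambda h\,\mathbb P(B_s)$, and Lemma 4 gives
$$\sum_s\mathbb E[(U^s-U^{s+1})^2;B_s]\le18\lambda h\cdot20\sqrt{\lambda/h}=360\,\lambda^{3/2}h^{1/2}.$$
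If $a^i=1$, some $B_s$ with $s\ge i$ occurs. If $a^i=2$, some $B_s$ with $s<i$ occurs. In either case, for that $s$,
$$R^i\le Q_s+2\lambda h\le Z_s+2\lambda h=|U^s-U^{s+1}|+4\lambda h .$$
Hence $\mathbb E[(R^i)^2]\le720\,\lambda^{3/2}h^{1/2}+32\lambda^2h^2\le800\,\lambda^{3/2}h^{1/2}$. ∎

### A.4 Proof of Lemma 6

*Proof.* Let $W(w)=\mathbb E\max_k(w_k+\tilde\varepsilon_k)$. Ties are null, so $W$ is differentiable, with $\partial_kW(w)=\mathbb P(T(w,\tilde\varepsilon)=k)$.

The function $W(w)-w\cdot m$ is unchanged when a constant is added to all coordinates of $w$. If $\max_kw_k=0$, raising a coordinate from below $-2$ to $-2$ leaves $W$ unchanged and does not increase the function. So it attains its minimum over $\mathbb R^K$ in $[-2,0]^K$, and $\nabla W=m$ at any minimizer. The minimizers in this cube form a nonempty compact set whose graph in $m$ is closed. A Borel selection therefore exists. ∎

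### A.5 Proof of Lemma 7

We use Theorem 3 of Maurer [2016] in the following form. Let $\alpha$ range over a finite set. Suppose that real functions $\psi_j$ and $\mathbb R^K$-valued functions $\phi_j$ satisfy $|\psi_j(\alpha)-\psi_j(\alpha')|\le\|\phi_j(\alpha)-\phi_j(\alpha')\|_2$ for all $\alpha,\alpha'$. Then
$$\mathbb E\max_\alpha\sum_j\tau_j\psi_j(\alpha)\le\sqrt2\;\mathbb E\max_\alpha\sum_j\sigma_j\cdot\phi_j(\alpha),$$
where the $\tau_j$ and the coordinates $\sigma_{jk}$ are independent uniform signs.

*Proof.* Condition on $\theta$, which leaves the tastes i.i.d. Define
$$\psi(m,z)=\mathbb E_{\xi,\tilde\varepsilon}\Big[g\big(\theta,\varphi((1-\eta)m+\eta\xi),z\big)-g\big(\theta,\varphi((1-\eta)m+\eta\xi),\tilde\varepsilon\big)\Big].$$
For each $m$, the variable $\psi(m,\varepsilon^j)$ has mean zero.

The point $(1-\eta)m+\eta\xi$ is uniform on $\{p\in\mathcal S:p\ge(1-\eta)m\}$, a copy of $\mathcal S$ scaled by $\eta$. The copies for $m$ and $m'$ intersect in a copy scaled by $(\eta-(1-\eta)\|m-m'\|_1/2)^+$. The two laws are thus within $K\|m-m'\|_1/\eta$ in total variation. So $\psi(\cdot,z)$ is Lipschitz with constant $C/\eta$, uniformly in $z$.

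Take any weights $c_j\ge0$ and any maps $n_j:A^N\to\mathcal S$. Symmetrization, followed by Maurer's inequality conditional on the tastes, gives
$$\mathbb E\max_{\alpha\in A^N}\sum_jc_j\,\psi(n_j(\alpha),\varepsilon^j)\le\frac C\eta\,\mathbb E\max_{\alpha\in A^N}\sum_jc_j\,\sigma_j\cdot n_j(\alpha).\tag{3}$$
Let $m^j(\alpha)$ be the shares among $j$'s neighbors when the long-run choices are $\alpha$. The maximum on the left covers the realized choices, however they depend on tastes.

For $w=v$, the difference of expectations in the lemma is $\mathbb E\sum_jd_j\psi(m^j,\varepsilon^j)/\sum_jd_j$. Use (3) with $c_j=d_j$ and $n_j=m^j$, omitting isolated players. We have
$$\sum_jd_j\,\sigma_j\cdot m^j(\alpha)=\sum_i\sum_{j\in N_i}\sigma_{j\alpha_i}\le\sum_i\sum_k\Big|\sum_{j\in N_i}\sigma_{jk}\Big| ,$$
and the last expression has mean at most $K\sum_i\sqrt{d_i}$.

For $w=u$, the difference is $\mathbb E\sum_i\sum_{j\in N_i}\psi(m^i,\varepsilon^j)/\sum_id_i$. For each $i$, use (3) with $c_j=\mathbf 1\{j\in N_i\}$ and $n_j=m^i$. The expectation on the right is at most $K\sqrt{d_i}$.

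In both cases the difference is at most
$$\frac C\eta\cdot\frac{\sum_i\sqrt{d_i}}{\sum_id_i}\le\frac{C}{\eta\sqrt{\bar d}}=C\eta .$$
Replacing $g$ by $-g$ completes the proof. ∎

### A.6 Proof of Lemma 8

*Proof.* Let $H(\theta,w,z)=(\theta+z)_{T(w,z)}$, so that $V=H(\theta,v,\varepsilon)$. Once we condition on $(i,j,\xi)$, the pair $(v,\varepsilon)$ is $\mathcal F^j_\infty$-measurable. Lemma 3 therefore applies to weights and arms that are functions of $(v,\varepsilon,U)$. In particular, $\mathbb EU\ge\mathbb EV$ and $\mathbb E[(b-U)(U-V)]\ge0$.

Let $\hat m=(1-\eta)m^i+\eta\xi$. By Lemma 7, (2) and Lemma 6,
$$\mathbb EU\ge\mathbb EV\ge\mathbb EH(\theta,u,\tilde\varepsilon)-C\eta=\mathbb E\big[W(u)+(\theta-u)\cdot\hat m\big]-C\eta .$$
Given $i$, $\xi$ and the whole play of the game, $j$ is uniform on $N_i$. Hence
$$\mathbb EU=\mathbb E[(u+\varepsilon)_a]+\mathbb E[(\theta-u)\cdot m^i].$$
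Now $\|\hat m-m^i\|_1\le2\eta$, and $\mathbb EW(u)\ge\mathbb E\max_k(u+\varepsilon)_k-C\eta$ by Lemma 7. Comparing the two displays gives
$$\mathbb E\big[\max_k(u+\varepsilon)_k-(u+\varepsilon)_a\big]\le C\eta .\tag{4}$$

If $a\ne T(u,\varepsilon)$, then either the nonnegative integrand in (4) exceeds $\sqrt\eta$, or two coordinates of $u+\varepsilon$ are within $\sqrt\eta$ of each other. The first event has probability at most $C\sqrt\eta$ by Markov's inequality. So does the second, by Lemma 7 and $f\le\kappa$. Thus $U=H(\theta,u,\varepsilon)$ outside an event of probability $C\sqrt\eta$. Using Lemma 7 twice more, together with (2),
$$\mathbb E(b-U)^2\ge\mathbb E\big(b-H(\theta,u,\varepsilon)\big)^2-C\sqrt\eta\ge\mathbb E(b-V)^2-C\sqrt\eta .$$
The lemma follows from the identity $(b-V)^2-(b-U)^2=(U-V)^2+2(b-U)(U-V)$. ∎

### A.7 Proof of Theorem 2

*Proof.* Regret is at most $3$, so we may assume $\bar d\ge1$. We must show that $\mathbb E[(R^j)^2]\le C\eta^{1/4}$ for the random player $j$.

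*Step 1: an approximate version of Lemma 3.* Take Borel functions $\gamma(w,z)\in[0,1]$ and $\beta(w,z)\in A$. With $H=H(\theta,w,z)$, define
$$\Psi_\beta(\theta,w,z)=(b-H)\big(H-(\theta+z)_\beta\big)+\tfrac14\big(H-(\theta+z)_\beta\big)^2 .$$
Write $b-V=(b-U)+(U-V)$ and use $pq+q^2/4\ge-p^2$. This gives
$$\Psi_\beta(\theta,v,\varepsilon)\ge(b-U)(U-x_\beta)-(b-U)(U-V)-(U-V)^2 .$$
Multiply by $\gamma(v,\varepsilon)$ and take expectations. The first term is nonnegative by Lemma 3. Lemma 3 with weight $(1-\gamma)(b-U)$ shows that
$$\mathbb E[\gamma(b-U)(U-V)]\le\mathbb E[(b-U)(U-V)].$$
So Lemma 8 bounds the other two terms by $C\sqrt\eta$. By Lemma 7 we may replace $\varepsilon$ by $\tilde\varepsilon$. We obtain
$$\mathbb E\big[\gamma(v,z)\,\Psi_\beta(\theta,v,z)\big]\ge-C\sqrt\eta\tag{5}$$
for $z=\tilde\varepsilon$. After enlarging $C$, (5) holds for every random $z$ that is independent of $(\theta,v)$ and has density at most $\kappa^28^Kf$. To see this, absorb the density ratio, divided by $\kappa^28^K$, into $\gamma$.

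*Step 2: a hypothetical ladder.* Fix an arm $\ell$ and an integer $n\ge1$. For $s=0,\dots,n$, let
$$z^s=2e_\ell+\Big(1-\frac{7s}{8n}\Big)(\tilde\varepsilon-2e_\ell).$$
Each $z^s$ lies in $[0,2]^K$ and has density at most $\kappa8^K\le\kappa^28^Kf$ there, so (5) applies to it. Each $z^s$ also determines all the others. At every step, coordinate $\ell$ weakly rises, the other coordinates weakly fall, and no coordinate moves by more than $2/n$.

Put $k_s=T(v,z^s)$, $V_s=(\theta+z^s)_{k_s}$, $Y_s=V_s-V_{s-1}$ and $B_s=\{k_s\ne k_{s-1}\}$. The points $z^s$ lie in order on a segment, and the sets $\{z:T(v,z)=k\}$ are convex. So at most $K-1$ of the events $B_s$ occur.

Apply (5) with $\gamma=\mathbf 1_{B_s}$ twice: at $z^s$ with $\beta=k_{s-1}$, and at $z^{s-1}$ with $\beta=k_s$. Up to an error of $C/n$, the two values of $\Psi_\beta$ add up to
$$(b-V_s)Y_s-(b-V_{s-1})Y_s+\tfrac12Y_s^2=-\tfrac12Y_s^2 .$$
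Therefore
$$\mathbb E[Y_s^2;B_s]\le C\big(\mathbb P(B_s)/n+\sqrt\eta\big).\tag{6}$$

*Step 3: adding up along the ladder.* Let $G_s=(\theta+z^s)_\ell-V_s$. We have $z^n_\ell\ge7/4$, and $z^n_k\le1/4$ for $k\ne\ell$. So $\ell$ is the best arm at $z^n$, and $0\le G_n\le b-V_n$. At $z^n$ with $\beta=\ell$, this gives $\Psi_\beta\le-\frac34G_n^2$. By (5) with $\gamma=1$, we get $\mathbb E[G_n^2]\le C\sqrt\eta$.

Outside $B_s$ we have $G_{s-1}\le G_s$. Hence
$$G_0\le G_n+\sum_s\mathbf 1_{B_s}\big(|Y_s|+2/n\big),$$
with at most $K$ nonzero terms on the right. By (6),
$$\mathbb E[(G_0^+)^2]\le C\big(1/n+n\sqrt\eta\big).$$
Take $n=\lceil\eta^{-1/4}\rceil$ and sum over $\ell$. Since $z^0=\tilde\varepsilon$, Lemma 7 yields $\mathbb E[(\max_kx_k-V)^2]\le C\eta^{1/4}$. Finally, $R^j\le(\max_kx_k-V)+|U-V|$, and Lemma 8 completes the proof. ∎

### A.8 Proof of Corollary 2

*Proof of sufficiency.* The proof of Theorem 2 uses (A2) only to ensure that each player learns the long-run shares among her neighbors. Under named observation this is also true in any subnetwork. So the bound holds, for the same equilibrium, with the degrees of any subnetwork.

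Fix $d\ge1$, and suppose that $n\geq1$ players have degree at least $d$. Select $d$ links at each of them and discard all unselected links. The new degrees of these players are at least $d$, and the sum of all new degrees lies between $nd$ and $2nd$. Therefore
$$\frac1N\sum_{i:\,d_i\ge d}\mathbb E[(R^i)^2]\le\frac{2n}{N}\,C\Big(\frac{nd}N\Big)^{-1/16}\le2C\,d^{-1/16}.$$
The other players are a vanishing fraction, and their regret is at most $3$. Since $d$ is arbitrary, average squared regret tends to zero. So does average regret.

*Proof of necessity.* Let $\theta_1$ be $1/4$ or $3/4$ with equal probability, and let $\theta_k=0$ for $k\ge2$. Arm 1 pays $\varepsilon^i_1$ plus an independent Bernoulli$(\theta_1)$ outcome. Any other arm $k$ pays $\varepsilon^i_k$. Players see only their own tastes, their own payoffs and the named draws in (A2). Fix a common $\delta$. For $\delta=0$ an equilibrium exists, by recursion on $t$. We show that, for any $\delta$ and in every equilibrium, a player $i$ with $d_i\le d$ has expected regret at least a positive constant depending only on $d$, $\delta$ and $f$.

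Let $q>0$ be the probability that $\tilde\varepsilon_2>1+\tilde\varepsilon_k$ for all $k\ne2$. A player with such a taste always uses arm 2. Let $q'>0$ be the probability that $\max_{k\ge2}\varepsilon^i_k-\varepsilon^i_1\in[3/8,5/8]$, and suppose that $i$ has a taste of this second kind.

If she assigns probability $\rho$ to $\theta_1=3/4$, arm 1 costs her at least $1/8-\rho/2$ in the current period. Full information is worth at most $\rho/2$ per period. By (1), she avoids arm 1 whenever $\rho<(1-\delta)/4$.

Consider a history in which she has had $r$ failures and no successes, and has seen her neighbors use only arm 2. Hold fixed her own choices and the identities drawn. In each state, the probability of these observations of her neighbors lies in $[q^d,1]$. By Bayes' rule, $\rho\le3^{-r}q^{-d}$. Choose $r$ so that this is below $(1-\delta)/4$.

Draw her successive outcomes on arm 1 in advance. With probability at least $q'q^d4^{-r}/2$, all of the following hold: $\theta_1=3/4$, her taste is of the second kind, her neighbors' tastes are all of the first kind, and her first $r$ outcomes are failures. She then uses arm 1 at most $r$ times, and her regret is at least $1/8$.

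If the fraction of players with degree at most $d$ does not tend to zero, then neither does average regret. ∎
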